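# Minimax-Optimal Regret for Age-of-Information-Aware Event Capture under a Hard Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—A mobile crowdsensing platform visits one Point of Interest (PoI) per slot to capture events that occur at unknown rates $\theta_i$. Its aim is to keep the Age of Information (AoI) of its copies small within a budget. For $T$ slots divided into episodes of length $L$, Zhou, Xu, Xu, Xiao and Wu obtained a Bayesian regret bound $\mathcal O(\sqrt{L^3T\log T})$ against a drift-plus-penalty oracle. We give an algorithm whose regret against the exact budget-constrained optimum is $\mathcal O(\sqrt{T\min\{L,1/\theta_{\min}\}})$ for every rate vector. It needs no prior and meets the budget on every sample path. We also prove an $\Omega(\sqrt{LT})$ lower bound, so the minimax regret is $\Theta(\sqrt{LT})$ with no logarithmic gap. Under the uniform prior, our Bayesian regret is $\mathcal O(\sqrt T)$ for every episode length, even if the system never resets.**

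***Index Terms*—Crowdsensing, age of information, restless bandit, minimax regret, budget constraint.**

## I. Introduction

### A. Background and Motivation

AoI measures how old the newest available information is [3]. In event-driven crowdsensing, a visit to a PoI retrieves only the latest event there, which may itself be old. The platform must therefore learn how often events occur while deciding where to spend its budget.

Zhou *et al.* [1] formulated this task as a constrained episodic restless bandit. Their TS-DPP algorithm combines Thompson sampling with a Drift-Plus-Penalty (DPP) rule. Building on Jung and Tewari [2], their Theorem 2 bounds its Bayesian regret by $\mathcal O(\sqrt{L^3T\log T})$. The benchmark is the same DPP rule supplied with the true rates, and the proof assumes bounded source ages and bounded revisit times. This leaves open the best possible regret, and whether long episodes must make learning harder.

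### B. Challenges

The first challenge is sensitivity. The total AoI of an episode can be of order $L^2$, and a standard analysis charges estimation errors at this scale. No mixing property of the optimal schedule is available to reduce the charge.

The second is exploration. An optimal schedule may ignore a quiet PoI altogether. Forcing a visit in every episode can then cause linear regret.

The third is the budget. A schedule that meets it on average may overspend substantially on individual sample paths.

### C. Solution and Contribution

Our Sweep-and-Plan (SAP) algorithm alternates a cheap periodic schedule with exact planning under estimated rates. The analysis compares an optimal policy with copies of itself into which extra slots are inserted. This controls sensitivity without mixing. Our contributions are as follows.

- SAP has regret $\mathcal O(\sqrt{T\min\{L,1/\theta_{\min}\}})$ for every $\theta$ and never exceeds the total budget. Even in the worst case, this improves the bound of [1] by a factor $L\sqrt{\log T}$.
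- Under the uniform prior used in the simulations of [1], the Bayesian regret is $\mathcal O(\sqrt T)$, uniformly in $L$.
- Every algorithm has worst-case regret $\Omega(\sqrt{LT})$, for all $L\ge2$ and any number of episodes.

These results concern statistical efficiency. SAP uses $T^{\mathcal O(N)}$ arithmetic operations for $N$ PoIs, whereas TS-DPP uses $\mathcal O(N)$ per slot.

## II. System Model and Problem Formulation

### A. System Overview and AoI Models

There are $N$ PoIs and $T=mL$ slots. The event indicators $\xi_i(t)\sim\mathrm{Bernoulli}(\theta_i)$ are independent, and $\theta\in[0,1]^N$ is unknown. In slot $t$, the platform uses its past observations to choose a PoI $A_t$.

**Definition 1 (Ages).** The age $X_i$ of the latest event at PoI $i$ and the age $Y_i$ of the platform's copy are zero at the start of each episode. They evolve as
$$X_i(t)=(1-\xi_i(t))(X_i(t-1)+1),\qquad Y_i(t)=\begin{cases}X_i(t),&A_t=i,\\Y_i(t-1)+1,&A_t\ne i.\end{cases}$$

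Only $X_{A_t}(t)$ is observed. This is the timing used in the penalty and policy of [1, Eqs. (9), (11)].

### B. Problem Formulation

PoI $i$ has a weight $\gamma_i>0$, with $\sum_i\gamma_i=1$, and a visit cost $c_i$. The budget per slot satisfies $B>\min_ic_i$. We choose units so that $|c_i-B|\le1$, and call $s_t=c_{A_t}-B$ the *overspend*. The problem is
$$\textbf{P1:}\qquad\min\ \mathbb E\sum_{t=1}^T\sum_i\gamma_iY_i(t)\qquad\text{s.t.}\quad\sum_{t=1}^Ts_t\le0.$$

Let $\mathrm{OPT}(\theta)$ be the optimum over policies that know $\theta$, have the same observations, and need only meet the budget in expectation. The *regret* $\mathrm{Reg}(T;\theta)$ is the learner's objective minus $\mathrm{OPT}(\theta)$. Its average over a prior is the Bayesian regret $BR(T)$.

Throughout, $C$, $c>0$ and implied constants depend only on $N$, the weights, the costs and $B$. They never depend on $L$, $T$ or $\theta$.

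## III. Algorithm Design

### A. Problem Transformation

Let $G_i=Y_i-X_i$. Since $X_i$ does not depend on the policy, we may replace AoI by the *loss* $\sum_i\gamma_iG_i(t)$.

The process $G_i$ behaves like a queue. Slot $t$ adds the *mass* $a_i(t)=\xi_i(t)(X_i(t-1)+1)$, and a visit removes all mass.

As in [1], [4], the history is summarized by a *record* $x=(\lambda_i,\delta_i)_i$. Here $\delta_i$ is the time since the last visit or reset, and $\lambda_i$ is the age seen then. Put $|x|=\max_i(\lambda_i+\delta_i)=\max_iY_i$. Over $n$ slots starting from $x$, the initial and arriving mass of one PoI totals at most $|x|+n$.

At rate $p$, the conditional mean of $G_i$ is
$$\bar G_p(\lambda,\delta)=\lambda\big(1-(1-p)^\delta\big)+\sum_{j=1}^{\delta}\big(1-(1-p)^j\big).\tag{1}$$
This is increasing and concave in $p$ and vanishes at zero. Hence
$$|\bar G_p-\bar G_{p'}|\le\frac{|p-p'|}{p}\,\bar G_p.\tag{2}$$
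Write $\bar\ell_\theta(x)=\sum_i\gamma_i\bar G_{\theta_i}(\lambda_i,\delta_i)$.

### B. Sweeping and Planning

Let $H=\lceil4N/(B-\min_ic_i)\rceil$ and $\kappa=H^2$. A *sweep* visits a cheapest PoI $H-N$ times and then every PoI once. Repeating sweeps for $n$ slots from record $x$ gives, on every sample path,
$$\text{loss}\le H(|x|+n),\qquad\text{overspend}\le-\lfloor n/H\rfloor.\tag{3}$$

A *planning problem* consists of an interval of slots, a rate vector and a terminal charge $\phi(z)$ on the accumulated overspend $z$. The charge is either $\kappa z^+$ or $\nu z$ with $\nu\in[0,\kappa]$. The objective is the expected loss plus the expected charge. Backward induction on $(t,x,z)$ gives its value function $V_t(x,z)$ and a deterministic optimal policy in $T^{\mathcal O(N)}$ operations.

### C. Learning the Rates

A visit to $i$ reveals its indicators backwards in time. It stops at the first event, the previous visit or the last reset. We call the revealed indicators *samples*. In the order revealed, they are an initial segment of an i.i.d. Bernoulli sequence.

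Let $\bar\theta_{i,n}$ be the mean of the first $n$ samples, and let $\alpha(p)=\arcsin\sqrt p$. The maximal form of Chernoff's bound, together with $\mathrm{kl}(p,p')\ge-2\ln\cos(\alpha(p)-\alpha(p'))\ge(\alpha(p)-\alpha(p'))^2$, gives
$$\Pr\Big[\sup_{n\ge n'}|\alpha(\bar\theta_{i,n})-\alpha(\theta_i)|\ge y\Big]\le2e^{-n'y^2}.\tag{4}$$
Note also that $|\sqrt p-\sqrt{p'}|\le|\alpha(p)-\alpha(p')|$. We use the confidence width $w(n)=3\sqrt{\ln(eT/n)/n}$, whose form comes from the MOSS algorithm [6].

### D. The Detailed SAP Algorithm

Let $M$ be a sufficiently large constant. The algorithm stops when slot $T$ ends.

**Algorithm 1: Sweep-and-Plan**

1. *Scale tests.* For $k=1,4,16,\dots$ with $k\le L/M$, run $\lceil\sqrt{kT}\rceil$ sweeps. Let $\tilde\theta_i$ be the mean of the first $\lceil\sqrt{kT}\rceil$ samples of $i$ from this test. If all $\tilde\theta_i\ge1/k$, accept $k$, stop testing and enter *frequent mode*. If no test accepts, set $k=L$ and enter *rare mode*. Restart the sample counts.

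2. *Frames.* Frame 0 has $n_0=H\lceil\sqrt{kT}\rceil$ slots and is swept. If frame $j-1$ ends at slot $t$, frame $j$ has length
$$n_j=\min\{2n_{j-1},\lfloor(T-t)/(H+1)\rfloor\}.$$
Once this is below $n_0$, sweep until the end.

3. *Repayment.* In frame $j\ge1$, sweep, continuing any sweep in progress, until the total overspend is nonpositive and the system is *ready*. In frequent mode, ready means $|x|\le8Nk+H$. In rare mode, it means that an episode is about to start. If this happens within the frame, begin its *planned part*.

4. *Planned part in frequent mode.* Let $\hat\theta_i$ be the current sample mean, projected onto $\{p\in[0,1]:|\sqrt p-\sqrt{\tilde\theta_i}|\le1/(2\sqrt k)\}$. Until the frame ends, follow the optimal policy for $\hat\theta$ and the charge $\kappa z^+$, starting from $z=0$.

5. *Planned part in rare mode.* Set $\nu=0$. For each whole episode left in the frame:
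   - Define $\hat\theta_i$ by $\alpha(\hat\theta_i)=\min\{\pi/2,\alpha(\bar\theta_{i,n})+w(n)\}$, where $n$ is the current sample count of $i$.
   - Follow the optimal one-episode policy for $\hat\theta$ and the charge $\nu z$.
   - If the episode's overspend is $S$, replace $\nu$ by the projection of $\nu+S/\sqrt{Ln_j}$ onto $[0,\kappa]$.

   Sweep any leftover slots.

The price update is projected online gradient ascent [7], a bounded version of the DPP virtual queue [8].

## IV. Theoretical Analysis

Put $\theta_{\min}=\min_i\theta_i$ and $K=\min\{L,1/\theta_{\min}\}$, with $1/0=\infty$.

**Theorem 1 (Regret Bound).** *For all $L$, $m$ and $\theta\in[0,1]^N$, SAP satisfies $\sum_{t\le T}s_t\le0$ on every sample path, and*
$$\mathrm{Reg}(T;\theta)\le C\sqrt{KT}.$$
*More generally, its expected cumulative weighted AoI exceeds that of any policy $\pi$ that knows $\theta$ by at most $C\sqrt{KT}+\kappa(\mathbb E_\pi\sum_ts_t)^+$.*

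*Proof.* See Appendices A–D. □

**Corollary 1 (Bayesian Regret).** *For every prior, $BR(T)\le C\sqrt{LT}$. Also, $BR(T)\le C\sqrt T\sum_i\mathbb E\,\theta_i^{-1/2}$. In particular, the uniform prior gives $BR(T)=\mathcal O(\sqrt T)$ uniformly in $L\le T$.*

*Proof.* Use $\sqrt K\le\min\{\sqrt L,\sum_i\theta_i^{-1/2}\}$. □

**Theorem 2 (Lower Bounds).** *There is an absolute constant $c>0$ such that the following hold for all $L\ge2$ and $m\ge1$.*

*(a) Take two PoIs with equal weights and equal costs below $B$. For some two-point prior, every algorithm has $BR(T)\ge c\sqrt{LT}$.*

*(b) Take three PoIs with equal weights, costs $(0,1,1)$ and $B=1/L$. For some two-point prior, every algorithm that meets the constraint of P1 has $BR(T)\ge c\sqrt{L^3T}$.*

*Proof.* See Appendix E. □

**Remark 1.** Theorems 1 and 2(a) identify $\sqrt{LT}$ as the optimal order of both the worst-case regret and the worst-prior Bayesian regret. Part (b) shows that $C$ must depend on the budget slack $B-\min_ic_i$. We do not claim that the dependence on $N$, or on $\theta_{\min}$ when $K\ll L$, is optimal.

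**Remark 2.** Theorem 1 also covers the belief-DPP oracle of [1]. Let $V_0$ be its tuning parameter and $Z(t)$ its queue, carried across episodes as in [1, Alg. 1]. Comparing its action with a cheapest PoI shows that $Z(t)s_t$ is at most $V_0$ times the expected weighted AoI drop in slot $t$. These drops total at most $T$. Thus $\mathbb EZ(T+1)^2\le(2V_0+1)T$, and the expected overspend is at most $\sqrt{(2V_0+1)T}$. For fixed $V_0$, our regret against this oracle is therefore $\mathcal O(\sqrt{KT})$.

If the queue is instead reset in each episode, the oracle need not meet the budget. Running SAP with $B>\max_ic_i$ gives $\mathcal O(\sqrt{KT})$ regret against it, and against every other unconstrained policy.

## V. Related Work

**Age of Information.** Shao *et al.* [4] and Zhao and Kadota [5] design schedulers for hidden source ages. AoI regret has been studied for unknown channels [13], [14], including drifting ones [15]. Upadhyay *et al.* [16] obtain $\sqrt T$ regret for learning crawl rates under a different freshness objective. The closest work is [1], whose model we adopt.

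**Restless Bandits and Reinforcement Learning.** Square-root Bayesian regret is known for restless bandits with hidden states [2], [17], and posterior sampling has been analyzed in general episodic partially observed models [18]. Goo and Hong [19] show that it is minimax optimal, in leading order and up to logarithms, for tabular Markov decision processes. Such bounds grow with the episode length or the number of states, and here the number of states itself grows with $L$.

**Constrained Learning.** Weakly communicating constrained problems are studied in [20] and, through state augmentation, in [21]. Bounds in that setting involve the size of the state space and the span of a bias function. Our sensitivity estimates are derived from the event-capture dynamics.

## VI. Conclusion

The minimax regret of AoI-aware event capture is $\Theta(\sqrt{LT})$, and it is attainable with a hard budget. Once episodes are longer than the slowest mean inter-event time, our bound no longer grows with their length. The sharp dependence on $N$ and $\theta_{\min}$ remains open.

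## Appendix

### A. Sensitivity of Optimal Policies

Number the slots left in the current episode, within the planning interval, as $1,\dots,R$. Let $D_i(u)$ count the consecutive slots from $u$ onward, up to $R$, without a visit to $i$. Let $e_i(u)$ be the first event time of $i$ in $[u,R]$, or $R+1$ if there is none. With $D_i(R+1)=0$,
$$\begin{aligned}\sum_{u=1}^RG_i(u)&=G_i(0)D_i(1)+\sum_{u=1}^Ra_i(u)D_i(u)\\&=G_i(0)D_i(1)+X_i(0)D_i(e_i(1))+\sum_{u=1}^RD_i(e_i(u)).\end{aligned}\tag{5}$$
For a given policy, let $F(W)$ be the $\gamma$-weighted expectation of the last expression, with the sum restricted to $u\le W$. Put $f(u)=F(u)-F(u-1)\ge0$.

Comparison policies know the rates and may randomize. We may also let a visit show them *all* indicators since the previous visit. The additional indicators are masked by a later event, so replacing them by private coins leaves the joint law of the actions and $Y$ unchanged. This convention therefore changes no optimal value.

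**Lemma 1 (Recovery).** *Suppose all rates are at least $1/(4k)$, where $k\ge1$ is an integer. Let $F$ belong to the optimal policy $\pi$ from $(x',z)$. For every record $x$ and integer $W_0\ge0$,*
$$V_t(x,z)-V_t(x',z)+F(W_0)\le C(k+|x|+W_0).$$

*Proof.* Fix $W\ge H$. From $x$, sweep for $\min\{W,R\}$ slots while simulating $\pi$ on private events. Then follow $\pi$, reporting to it the real events that occur after the sweeps. Later episodes have equal losses in the two runs, and the terminal charges differ by at most $2\kappa W$.

Suppose $W<R$. The real variables $G_i(W),X_i(W)$ are independent of the simulated run. Moreover,
$$D_i(W+1)\le e_i(W+1)-W-1+D_i(e_i(W+1)).$$
By (5), the real expected loss in slots $W+1,\dots,R$ is at most
$$\max_i\frac{\mathbb EG_i(W)}{\theta_i}+f(W+1)\max_i\mathbb EY_i(W)+F(R)-F(W).$$
We have $\mathbb EX_i(u)+1\le|x|+4k$. Only mass from the last $H$ slots is outstanding at time $W$, so $\mathbb EG_i(W)\le H\theta_i(|x|+4k)$. With $\mu=(H+1)(|x|+4k)$, we obtain
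$$V_t(x,z)-V_t(x',z)\le C(k+|x|+W)+\mu f(W+1)-F(W).$$
This also holds for $W\ge R$, by (3).

Average over $W=W_0+H+Z$, where $Z$ is geometric on $\{0,1,\dots\}$ with mean $\mu$. Since $\Pr[Z>j]=\mu\Pr[Z=j]$,
$$\mathbb EF(W)=F(W_0+H)+\mu\,\mathbb Ef(W+1).$$
The terms in $f$ cancel, and the lemma follows. □

Given a policy $\pi$, a PoI $i$ and integers $r\ge1$ and $W\le R$, define its *stretched* version as follows. Draw a uniform residue modulo $r$. Execute the slots of $\pi$ in order, but before each slot $u\le W$ with that residue, insert a slot that visits $i$. Hide the events of inserted slots from $\pi$. Simulate privately the slots that no longer fit, and follow $\pi$ in later episodes.

**Lemma 2 (Insertion).** *For any rates and initial record $x$, stretching increases the expected loss of each PoI, and the expected terminal charge, by at most $C(F(W)+|x|+W)/r$.*

*Proof.* Each insertion changes the overspend by at most 2, which handles the charge. For the loss, pretend that all slots fit, since this can only increase it. Fix a PoI and drop its index. The symbols $a,D,X,e$ refer to the run of $\pi$, which is independent of the residue. There are three kinds of mass.

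*Initial mass.* Its expected wait grows by at most $(D(1)+1)/r$.

*Events of $\pi$.* An event in slot $u$ now has mass at most $a(u)+I$ and waits at most $D(u)+I'$. Here $I\le a(u)$ counts the insertions since the preceding event, and $I'$ counts those during the wait. Its loss grows by at most $ID(u)+2a(u)I'$. Averaging over the residue and summing over events gives at most
$$\frac1r\sum_{u\le W}\big(D(e(u))+2a(u)D(u)\big).$$

*Events in inserted slots.* An event inserted before slot $u$ has mass at most $2(X(u-1)+1)$ and waits at most $1+2D(u)$. The indicator $\xi(u)$ is independent of $(X(u-1),D(u))$, because the next visit is chosen before that indicator can be seen. These events therefore contribute at most
$$\frac2r\,\mathbb E\sum_{u\le W}a(u)(1+2D(u)).$$

Finally, $\sum_{u\le W}a(u)D(u)\le X(0)D(e(1))+\sum_{u\le W}D(e(u))$, and $G(0)+\sum_{u\le W}a(u)\le|x|+W$. □

**Lemma 3 (Square-Root Sensitivity).** *Suppose all rates are at least $1/(4k)$. Let $x$ arise from $x'$ by increasing $\lambda_i$ by $b\ge1$, where $\delta_i=0$. Then*
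$$0\le V_t(x,z)-V_t(x',z)\le C\sqrt{b(k+|x|)}.$$

*Proof.* Under a common policy, the two losses differ by $\gamma_ib$ times the wait of the first event of $i$. This proves the first inequality.

Put $\Lambda=k+|x|$, $r=\lceil\sqrt{\Lambda/b}\rceil\le\Lambda$ and $W=\min\{R,2\Lambda\}$. Stretch the optimal policy from $x'$. Lemma 1 gives $F(W)\le C\Lambda$, so stretching costs at most $C\Lambda/r$.

The first event of $i$ now waits at most $r$, unless $W=2\Lambda$ and it comes after the last insertion. In that case $e_i(1)>\Lambda$ and it waits at most $D_i(e_i(1))$. By (5),
$$\Lambda\gamma_i\,\mathbb E[D_i(e_i(1));\,e_i(1)>\Lambda]\le F(W)\le C\Lambda.$$
The value difference is thus at most $C\Lambda/r+b(r+C)$. Since $b\le\Lambda$, this is $\mathcal O(\sqrt{b\Lambda})$. □

### B. Planning in Frequent Mode

**Lemma 4 (Wrong Rates).** *Suppose all entries of $\theta$ and $\hat\theta$ are at least $1/(4k)$, and $\varepsilon=\max_i|\sqrt{\theta_i}-\sqrt{\hat\theta_i}|\le k^{-1/2}$. Consider a planning problem of at most $n$ slots, where $n\ge k$, starting from a ready record and $z=0$. Run its $\hat\theta$-optimal policy under $\theta$. Then:*

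*(i) The expected loss $J$ is $\mathcal O(n)$, and $\mathbb E\max_u|x_u|=\mathcal O(\sqrt{kn})$.*

*(ii) The expected objective exceeds the optimum under $\theta$ by $\mathcal O(n\varepsilon\sqrt k)$.*

*Proof.* Let $\hat V$ be the value function for $\hat\theta$. At the end of an episode, $x_u$ denotes the record before the reset. For any policy, the usual value-difference decomposition [9] reads
$$\sum_{v\le u}\bar\ell_{\hat\theta}(x_v)+\hat V_u(x_u,z_u)-\hat V_0(x_0,0)=\sum_{v\le u}(\mathrm{adv}_v+\mathrm{res}_v)+\mathcal M_u.\tag{6}$$
Here $\mathrm{adv}_v\ge0$ is the Bellman suboptimality of the action. The residual $\mathrm{res}_v$ is the conditional mean of $\hat V_v$ under $\theta$ minus that under $\hat\theta$. The process $\mathcal M$ is a martingale under $\theta$.

Suppose slot $u$ visits $i$ after a gap of $b_u$ slots. Let $P_u=Y_i(u-1)+1-Y_i(u)$ be the drop in age, and put $\Lambda_u=k+|x_{u-1}|$. Both $\sum_ub_u$ and $\sum_uP_u$ are $\mathcal O(n)$. We claim that
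$$\mathbb E\sum_u\Lambda_uP_u\le C(kn+J).\tag{7}$$

The visit advances the timestamp of the copy across $P_u$ slots $v$, and each slot is crossed at most once per PoI. For each of them,
$$|x_{u-1}|\le|x_{\max\{v-1,0\}}|+(u-v).$$
Slot $v$ contributes one unit to $Y_i$ at each of the times $v,\dots,u-1$. Summing gives
$$\sum_u|x_{u-1}|P_u\le C\Big(|x_0|^2+\sum_{u,j}Y_j(u)\Big).$$
Since $\mathbb EX_j(u)\le Ck$, we have $\mathbb E\sum_{u,j}Y_j(u)\le C(kn+J)$. This proves (7).

By Lemma 3, the conditional variance of $\hat V_u$ is at most $C\Lambda_u\mathbb E[P_u\mid\text{past}]$. Doob's inequality yields
$$\mathbb E\max_u|\mathcal M_u|\le C\sqrt{kn+J}.\tag{8}$$

Next, couple the indicators under $\theta_i$ and $\hat\theta_i$ monotonically. The two observations differ with probability at most $b_u|\theta_i-\hat\theta_i|$. By (2), their expected distance is at most $|\theta_i-\hat\theta_i|\,\mathbb E[P_u\mid\text{past}]/\theta_i$. Lemma 3 and Cauchy–Schwarz show that, whenever $\hat\theta_i\le9\theta_i$,
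$$|\mathrm{res}_u|\le C\varepsilon\sqrt{b_u\Lambda_u\mathbb E[P_u\mid\text{past}]}.\tag{9}$$
Our hypotheses give $1/9\le\hat\theta_i/\theta_i\le9$. Hence $\mathbb E\sum_u|\mathrm{res}_u|\le C\varepsilon\sqrt{n(kn+J)}$.

For the $\hat\theta$-optimal policy, $\mathrm{adv}_u=0$. Sweeping shows that $\hat V_0\le Cn$, and (2) gives $\bar\ell_\theta\le9\bar\ell_{\hat\theta}$. Thus (6) implies $J\le Cn+C\sqrt{nJ}$, so $J\le Cn$. Ages rise by at most one per slot, so $\max_uY_j(u)\le Y_j(0)+(2\sum_uY_j(u))^{1/2}$. This completes (i).

By (2), $|\bar\ell_\theta-\bar\ell_{\hat\theta}|\le C\varepsilon\sqrt k\,\bar\ell_\theta$. The true objective is therefore at most $\hat V_0+Cn\varepsilon\sqrt k$. Exchanging $\theta$ and $\hat\theta$ gives $\hat V_0\le V_0+Cn\varepsilon\sqrt k$, which proves (ii). □

Let $v_{\theta,\nu}(R)$ be the optimal value of a fresh episode of length $R$ with charge $\nu z$. Define
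$$g(\nu)=v_{\theta,\nu}(L)/L,\qquad g^*=\max_{0\le\nu\le\kappa}g(\nu)\ge0.$$
The function $g$ is concave, continuous and bounded by a constant.

The next lemma bounds the price of random overspending. Its proof re-solves a relaxed problem as the remaining time shrinks, an idea familiar from revenue management [11].

**Lemma 5 (Overspending).** *Suppose all rates are at least $1/(4k)$, where $k\le L$. For an interval of $n$ slots, a ready record $x$ and the charge $\kappa z^+$,*
$$V_0(x,0)\le ng^*+C(k+\sqrt{kn}).$$

*Proof. Step 1: linear charges.* Write $v=v_{\theta,\nu}$. Lemmas 1 and 4(i) hold for every episode length, and they give
$$|v(R+R')-v(R)-v(R')|\le C(k+\sqrt{kR}).$$
For $R\le L$, split an episode of length $RL$ into $L$ pieces of length $R$, and also into $R$ pieces of length $L$. Comparing the two gives $|v(R)-Rg(\nu)|\le C(k+\sqrt{kR})$.

An interval consists of whole episodes and at most two partial ones. By Lemma 1, with $n$ slots left, the value function for the charge $\nu z$ satisfies
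$$V^\nu(x,z)=ng(\nu)+\nu z+\mathcal O(k+|x|+\sqrt{kn}).\tag{10}$$

*Step 2: one stage.* Put $\psi(\nu)=ng(\nu)+\nu z$ and $\Phi(n,z)=\max_{[0,\kappa]}\psi$. Then $\Phi(0,z)=\kappa z^+$ and $\Phi(n,0)=ng^*$. We bound $V-\Phi$ at ready records, for every $z$.

If $n<16k$, sweeping gives $V-\Phi\le Ck$. If $|z|>n$, the charge is linear on all reachable values, so (10) applies.

Otherwise put $\sigma=\sqrt{kn}$ and let $\beta$ be a large constant. Write
$$\{\nu\in[0,\kappa]:\psi(\nu)\ge\Phi(n,z)-\beta\sigma\}=[\nu_0-h,\nu_0+h].$$
Follow the optimal policy for the central price $\nu_0$. Put
$$\mathcal C_u=\sum_{v\le u}\bar\ell_\theta(x_v),\qquad Z_u=\sum_{v\le u}s_v+uz/n.$$
Apply (6) with $\hat\theta=\theta$ at the three prices $\nu_0$ and $\nu_0\pm h$. By (8), (10) and Lemma 4(i), there is a variable $\eta\ge0$ with $\mathbb E\eta\le C\sigma$, where $C$ does not depend on $\beta$, such that for all $u$,
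$$\mathcal C_u+\nu Z_u\ge\tfrac un\psi(\nu)-\eta\quad(\nu=\nu_0\pm h),\qquad\mathcal C_u+\nu_0Z_u\le\tfrac un\psi(\nu_0)+\eta.$$
Subtracting gives $h|Z_u|\le(u/n)\beta\sigma+2\eta$.

Stop at the first time $\tau$ with $\tau\ge n/16$ or $h|Z_\tau|>\beta\sigma/4$. Then $\tau\le n/8$. Stopping before $n/16$ requires $\eta>\beta\sigma/16$, which has probability at most $1/2$ for large $\beta$. Also,
$$\mathcal C_\tau+\Phi(n-\tau,z_\tau)\le\tfrac\tau n\Phi(n,z)+\eta+\max_\nu\big[(1-\tfrac\tau n)\psi(\nu)+(\nu-\nu_0)Z_\tau\big].$$
Concavity gives $\psi(\nu)\le\Phi(n,z)-\beta\sigma(|\nu-\nu_0|-h)^+/(2h)$. The stopping rule gives $|Z_\tau|\le\beta\sigma/(4h)+2$. Hence the right side is at most $\Phi(n,z)+\eta+\beta\sigma/4+2\kappa$.

*Step 3: iteration.* After stopping, sweep until the record is ready or the interval ends. In any $8Nk$ slots, all PoIs have an event with probability at least $1/2$, and $H$ further slots then make the record ready. The expected wait is thus $\mathcal O(k)$. By (3) and Lemma 4(i), these sweeps add $\mathcal O(\sigma)$ in expectation to the loss and to $\Phi$.

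Let $E(n)<\infty$ be the supremum of $(V-\Phi)^+$ over ready records with at most $n$ slots left. We have shown that $E(n)\le Ck$ for $n<16k$, and otherwise
$$E(n)\le C\sqrt{kn}+\tfrac12E(n)+\tfrac12E(15n/16).$$
Therefore $E(n)\le C(k+\sqrt{kn})$. □

We will also need to count samples. Fix a PoI $i$, an interval and an integer $d\ge1$. A gap of $b$ slots between visits contains at most $\min\{b,d\}$ slots with $\delta_i<d$. The closing visit reveals either $b$ samples or a sample equal to one. Each episode has at most one unclosed gap, so
$$\#\{u:\delta_i(u)<d\}\le\#\text{samples}+d\,(\#\text{ones}+\#\text{episodes met}).\tag{11}$$
In every other slot, (1) gives
$$\bar G_p\ge c\,d\min\{1,pd\}.\tag{12}$$

### C. Planning in Rare Mode

**Lemma 6 (One Episode).** *Fix $\nu\in[0,\kappa]$ and positive rates $\hat\theta$. Run the $\hat\theta$-optimal policy for one episode under $\theta$. Let $\Delta$ be its expected objective minus $v_{\theta,\nu}(L)$, and let $q_i$ be its expected number of samples of $i$. Put*
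$$\varepsilon_i=|\alpha(\theta_i)-\alpha(\hat\theta_i)|,\qquad y=\sqrt L\sum_i\varepsilon_i,\qquad\rho=\max\Big\{1,\max_i\sqrt{\theta_i/\hat\theta_i}\Big\}.$$
*Then*
$$\Delta\le C\rho\Big[\sqrt L\sum_i\varepsilon_iq_i+L^{3/2}\sum_i(\alpha(\theta_i)-\alpha(\hat\theta_i))^++Ly^3\Big].$$

*Proof. Step 1: remaining losses.* Comparison with sweeping shows that, under $\hat\theta$, the expected remaining loss is at most $CL$ from every record in the episode.

Now stretch the policy for PoI $i$ with $W=R$. The remaining mass of $i$ is at most $L$ and is nonzero with probability at most $\hat\theta_iL$. After stretching, it waits at most $r$. By optimality and Lemma 2, the expected remaining loss of $i$ before stretching is at most $CL/r+r\hat\theta_iL^2$. Taking $r=\lceil(\hat\theta_iL)^{-1/2}\rceil$ when $\hat\theta_iL\le1$, we bound it by
$$W_i=CL\min\Big\{1,\sqrt{\hat\theta_iL}\Big\}.\tag{13}$$

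*Step 2: changing the law.* Let $\chi_u\ge0$ be any costs determined before the observation in slot $u$. Suppose their expected remaining sum $\omega_u$ after slot $u$, under $\hat\theta$, is always at most $W$. We claim that
$$\Big|\mathbb E_\theta\sum_u\chi_u-\mathbb E_{\hat\theta}\sum_u\chi_u\Big|\le CW(y+y^2).\tag{14}$$

Let $P$ and $Q$ be the conditional laws of the observation in slot $u$ under $\theta$ and $\hat\theta$. Put $h_u^2=\sum(\sqrt P-\sqrt Q)^2$. Subadditivity of squared Hellinger distance over the indicators in each gap gives $\sum_uh_u^2\le y^2$. The identity $Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2$ gives
$$|(P-Q)\omega_u|\le2h_u\sqrt{\mathrm{Var}_P\,\omega_u}+Wh_u^2.$$

The left side of (14) is at most $A=\mathbb E_\theta\sum_u|(P-Q)\omega_u|$. We telescope the variances as in [10]. Since $\omega_{u-1}=\chi_u+Q\omega_u$ and $\omega_L=0$,
$$\mathbb E_\theta\sum_u\mathrm{Var}_P\,\omega_u\le\mathbb E_\theta\sum_u\big(\omega_{u-1}^2-(P\omega_u)^2\big)\le2W(W+2A).$$
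Thus $A\le2y\sqrt{2W(W+2A)}+Wy^2$, which proves (14).

*Step 3: a first bound.* Apply (14) to $\bar\ell_{\hat\theta}+\nu(s_u+1)$ with $W=CL$, and to each $\bar G_{\hat\theta_i}$ with (13). By (2),
$$\bar G_{\theta_i}-\bar G_{\hat\theta_i}\le2\rho\varepsilon_i\hat\theta_i^{-1/2}\,\bar G_{\hat\theta_i}.$$
The true objective is therefore at most $v_{\hat\theta,\nu}(L)+C\rho L(y+y^3)$.

Apply this bound along arbitrarily fine subdivisions of a segment in the $\alpha$ coordinates. It gives $|v_{\theta,\nu}(L)-v_{\hat\theta,\nu}(L)|\le CLy$ for positive rates, and by continuity for all rates. Hence
$$\Delta\le C\rho L(y+y^3).\tag{15}$$
This proves the lemma if $y>1$. Assume from now on that $y\le1$.

*Step 4: active PoIs yield many samples.* Let $M_1$ be a large constant. Call $i$ *quiet* if $\hat\theta_i\le(M_1/L)^3$, and *active* otherwise. If $i$ is active, then $L>M_1\ge8$. Put $d=\lceil\min\{L/8,M_1/\hat\theta_i\}\rceil\le L/4$.

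By (12), every slot with $\delta_i\ge d$ has
$$\bar G_{\hat\theta_i}\ge c\min\{M_1,L,\hat\theta_iL^2\}\ge cM_1\min\Big\{1,\sqrt{\hat\theta_iL}\Big\}.$$
By (13) and (14), the expected number of such slots is at most $L/2$ when $M_1$ is large. Taking expectations in (11) gives $L/2\le q_i(1+\theta_id)+d$. Since $y\le1$, we have $\theta_i\le2\hat\theta_i+2/L$, so $\theta_id\le C$. Thus $q_i\ge cL$.

*Step 5: quiet PoIs.* Let $\theta'$ equal $\hat\theta$ on quiet PoIs and $\theta$ on active ones. By (15) and Step 4, the policy's suboptimality under $\theta'$ is at most $C\rho\sqrt L\sum_i\varepsilon_iq_i$.

To pass from $\theta'$ to $\theta$, express the objective using $Y$ instead of $G$. This changes no suboptimality, and the objective then has range $\mathcal O(L^2)$. Coupling the samples shows that the policy's objective changes by at most
$$CL^2\sum_{i\text{ quiet}}q_i|\theta_i-\hat\theta_i|.$$

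Raising a rate cannot increase the optimal $Y$-objective, because a policy can ignore the additional events. Lowering rate $i$ by $b$ increases it by at most $CL^3b$, by the same coupling. So the optimum under $\theta'$ exceeds that under $\theta$ by at most $CL^3\sum_{i\text{ quiet}}(\theta_i-\hat\theta_i)^+$.

For a quiet PoI, $|\theta_i-\hat\theta_i|\le C\rho\varepsilon_iL^{-3/2}$. Adding the three contributions proves the lemma. □

### D. Proof of Theorem 1

**Budget.** The planned part of frame $j$ starts with nonpositive total overspend. It ends with overspend at most $n_j$ and with at least $Hn_j$ slots left. After its last planned part, SAP only sweeps. By (3), the final overspend is nonpositive.

**Reduction to planned parts.** For every policy and every $\nu\in[0,\kappa]$, the expected loss plus $\nu\,\mathbb E\sum_ts_t$ is at least $Tg(\nu)$. It therefore suffices to show that SAP has expected loss at most $Tg^*+C\sqrt{KT}$.

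The frame lengths double until the cap applies, after which $T-t$ decreases geometrically. Thus $\sum_j\sqrt{n_j}=\mathcal O(\sqrt T)$. Also, $n_j\ge n_0\ge k$.

Let $J_j$, $S_j$ and $x^j$ be the loss, overspend and final record of the planned part of frame $j$, all zero if there is none. In rare mode, the reset gives $x^j=0$. Repayment takes at most $H\lceil S_j^+\rceil$ slots. Becoming ready then takes at most $L$ slots in rare mode. In frequent mode it takes $\mathcal O(k)$ slots in expectation, provided all rates are at least $1/(4k)$. In these cases, (3) gives
$$\mathbb E[\text{loss}]\le\sum_j\mathbb E\big[J_j+\kappa S_j^++H|x^j|\big]+C\sqrt{kT}.\tag{16}$$
Here and in the next two parts, expectations are conditional on the scale tests.

**Rare mode.** Projected gradient ascent on $[0,\kappa]$ with step $\eta$ and gradients $S$ has regret at most $\kappa^2/(2\eta)+(\eta/2)\sum S^2$ [7]. In frame $j$, this is $\mathcal O(\sqrt{Ln_j})$. Hence $\kappa S_j^+$ is at most the sum of the episode charges plus $C\sqrt{Ln_j}$. By (16), the expected loss is at most
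$$Tg^*+C\sqrt{LT}+\mathbb E\sum\Delta,$$
where the sum runs over the planned episodes.

Define
$$\zeta=1+\sqrt T\max_{i,\,n\le T}\big(|\alpha(\bar\theta_{i,n})-\alpha(\theta_i)|-w(n)\big)^+.$$
Applying (4) on the blocks $T2^{-j}\le n\le T2^{1-j}$ gives
$$\Pr[\zeta>1+b]\le2N\sum_{j\ge1}2^{-4j}e^{-2^{-j}b^2}.$$
Thus $\mathbb E\zeta^4\le C$. If an episode starts with $n$ samples of $i$, then
$$\varepsilon_i\le2\zeta w(n),\qquad(\alpha(\theta_i)-\alpha(\hat\theta_i))^+\le\zeta/\sqrt T.$$
Since $\hat\theta_i\ge1/T$, we also have $\rho\le C\zeta$. We now sum the three terms of Lemma 6.

- In the first term, $\rho$ and $\varepsilon_i$ are fixed when the episode starts. We may therefore replace $q_i$ by the realized sample count inside the expectation. Frame 0 ensures $n\ge\sqrt{LT}\ge L$, so a count at most doubles in an episode. The sum is then at most $C\zeta^2\sqrt L\sum_{n\le T}w(n)\le C\zeta^2\sqrt{LT}$.
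- The second term sums to at most $C\zeta^2mL^{3/2}/\sqrt T=C\zeta^2\sqrt{LT}$.
- For the third, $n\ge\sqrt{LT}$ gives $y^2\le C\zeta^2\ln(em)/\sqrt m$. Hence $y^3\le C\zeta^3/\sqrt m$, and the sum is at most $C\zeta^4\sqrt{LT}$.

The expected loss in rare mode is therefore at most $Tg^*+C\sqrt{LT}$.

**Frequent mode after an accurate test.** Put $\omega=\sqrt k\max_i|\sqrt{\tilde\theta_i}-\sqrt{\theta_i}|$, and suppose $\omega\le1/2$. Then Lemmas 4 and 5 apply to every planned part.

We claim that each frame $j$ yields at least $cn_j$ samples of a given PoI $i$, with conditional probability at least $3/4$. This is certain if at least half the frame is swept, as in frame 0. Otherwise the planned part has length $n\ge n_j/2$.

Take $d=\lceil M_2/\theta_i\rceil$, where $M_2$ is a large constant. By (12), Lemma 4(i) and Markov's inequality, at least $n/2$ slots have $\delta_i<d$ with probability at least $7/8$. We have $d\le5M_2k$, $L\ge Mk$ and $n\ge\sqrt Mk/2$. Thus $d(n/L+2)\le n/4$ when $M$ is large, and (11) gives
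$$\#\text{samples}+d\cdot\#\text{ones}\ge n/4.$$
With probability at least $7/8$, the next $\lfloor cn\rfloor$ entries of the sample sequence contain at most $8c\theta_in$ ones. For small $c$, the two events together force at least $cn$ samples. This proves the claim.

Consider the estimate in frame $j$. The latest earlier frame that yielded this many samples is frame $j-l$ with probability at most $4^{1-l}$. Moreover, $n_{j-l}\ge2^{-l}n_j$, and projection cannot increase the error. By (4) and Cauchy–Schwarz,
$$\mathbb E\Big|\sqrt{\hat\theta_i}-\sqrt{\theta_i}\Big|\le C\sum_{l\ge1}2^{1-l}\sqrt{2^l/n_j}\le C/\sqrt{n_j}.$$
Lemmas 4 and 5 now bound the $j$-th summand of (16) by $n_jg^*+C\sqrt{kn_j}$. The expected loss is at most $Tg^*+C\sqrt{kT}$.

**Frequent mode after an inaccurate test.** Suppose $\omega>1/2$. We still have $\hat\theta_i\ge1/(4k)$, so Lemma 3 applies to $\hat V$. Also, $\varepsilon\le(1+\omega)/\sqrt k$ and $\Lambda_u\le2T$.

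If $\hat\theta_i\le9\theta_i$, use (9). Otherwise $|\theta_i-\hat\theta_i|\le3\varepsilon^2$, and the coupling gives $|\mathrm{res}_u|\le CTb_u\varepsilon^2$. By (6), each planned part has
$$\mathbb E\sum_u\bar\ell_{\hat\theta}(x_u)\le CT(1+\varepsilon^2T).$$
Furthermore, $\theta_i/\hat\theta_i\le C(1+\omega)^2$, and there are at most $T/k$ frames. With $b=\sqrt{T/k}$, the expected total loss, including sweeps, is at most $CTb^4(1+\omega)^4$.

Conditional on reaching this test, (4) gives $\Pr[\omega>y]\le2Ne^{-by^2}$. Inaccurate acceptance therefore contributes at most
$$CTb^4e^{-b/4}\le CT/b=C\sqrt{kT}.$$

**Combining the scales.** We have shown that
$$\mathbb E[\text{loss}]\le Tg^*+C\sum_k\Pr[\text{test }k\text{ is reached}]\sqrt{kT}+C\Pr[\text{rare mode}]\sqrt{LT}.$$
The last two terms are always $\mathcal O(\sqrt{LT})$.

If $k\theta_{\min}\ge4$, then (4) shows that test $k$ rejects with probability at most $2Ne^{-k\theta_{\min}/4}$. Hence test $k$ is reached with probability at most $Ce^{-ck\theta_{\min}}$, and rare mode with probability at most $Ce^{-cL\theta_{\min}}$. The two terms are thus also $\mathcal O(\sqrt{T/\theta_{\min}})$. This proves Theorem 1. □

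### E. Proof of Theorem 2

We use the two-point method [12] and omit the common weight. In each construction, $\epsilon$ is chosen so that the two laws of all event indicators have KL divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

In part (a), the budget is vacuous. Given its past and its random seed, an algorithm uses a deterministic policy in each episode. Let $\Delta_\pm\ge0$ be that policy's suboptimality under the two hypotheses. If every policy has $\Delta_++\Delta_-\ge b$, the two regrets sum to at least $mb/2$. We split according to whether $m\le c_0L^2$, where $c_0$ is a small absolute constant.

**Part (a), few episodes.** Suppose $m\le c_0L^2$, so that $L$ is large. Take
$$\theta^\pm=\big(3(1\pm\epsilon)/L,\ 1/L\big),\qquad\epsilon=c/\sqrt m\le1/4.$$
The KL divergence is $\mathcal O(m\epsilon^2)$. Under a fixed hypothesis, put $Q=(1-\theta_1)(1-\theta_2)$ and $p_t=(t/L)Q^{t-1}$.

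A policy's *silent schedule* is its action sequence when it sees no event. Let $D_i^0(t)$ be the waits in that schedule, and define
$$\Psi=\sum_tp_t\Big[3(1\pm\epsilon)\min\{D_1^0(t),3\}+\min\{D_2^0(t),3\}\Big].$$

Let $E_{i,t}$ be the event that the first event of the episode occurs in slot $t$, at PoI $i$ alone. Let $U_i(t)=\mathcal O(L)$ be the optimal remaining loss if both copies are then refreshed for free. Put $U=\sum_{i,t}\Pr[E_{i,t}]U_i(t)$.

On $E_{i,t}$, the first event costs $tD_i(t)$, and later events cost at least $U_i(t)$ in expectation. With conditional probability $1-\mathcal O(1/L)$, the next three slots contain no event, and then $D_i(t)\ge\min\{D_i^0(t),3\}$. So every policy has expected loss at least $U+\Psi-\mathcal O(1)$.

Conversely, each of the periodic schedules $1212\cdots$ and $112112\cdots$ extends to a policy with loss at most $U+\Psi+\mathcal O(1)$. Follow the schedule until an event is seen, say at PoI $i$ with timestamp $t$. Visit the other PoI through slot $t+4$. Then follow the policy attaining $U_i(t)$, reporting no events in slots $t+1,\dots,t+4$.

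Under this policy, events after $t+4$ cost at most $U_i(t)/Q^4=U_i(t)+\mathcal O(1)$ in expectation. With probability $1-\mathcal O(1/L)$, there is only one event up to $t+4$, and it costs $tD_i^0(t)$. Otherwise the events up to $t+4$ cost $\mathcal O(L)$, since each has bounded mass or a bounded wait. This proves the converse.

It remains to compare values of $\Psi$. Let $\mu_j$ be the sum of $p_t$ over the slots with $\min\{D_2^0(t),3\}=j$, and put $\mu=\sum_j\mu_j=\Theta(L)$. A slot that visits PoI 2 has $D_1^0(t)\ge1$, so
$$\Psi\ge3(1\pm\epsilon)\mu_0+\mu_1+2\mu_2+3\mu_3.$$
The sequence $p_t$ has bounded total variation, and a positive wait falls by one in the next slot. Hence $\mu_0-\mu_1\ge-C$ and $\mu_1-\mu_2\ge-C$.

Under $\theta^+$, the schedule $112112\cdots$ has $\Psi=(2+\epsilon)\mu+\mathcal O(1)$. Under $\theta^-$, the schedule $1212\cdots$ has $\Psi=(2-\frac32\epsilon)\mu+\mathcal O(1)$. With each line using the weights of its own hypothesis,
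$$\begin{aligned}\Delta_+&\ge(1+2\epsilon)(\mu_0-\mu_1)+\epsilon(\mu_1-\mu_2)+(1-\epsilon)\mu_3-C\ \ge\ \tfrac\epsilon2(\mu-3\mu_2)-C,\\\Delta_-&\ge(1-\tfrac32\epsilon)(\mu_0-\mu_1)+\tfrac32\epsilon\mu_2+(1+\tfrac32\epsilon)\mu_3-C\ \ge\ \tfrac32\epsilon\mu_2-C.\end{aligned}$$
The two sets of weights agree within constant factors. Considering whether $\mu_2\le\mu/6$ under $\theta^+$, we obtain $\Delta_++\Delta_-\ge c\epsilon L-C$. For small $c_0$, this is $\Omega(L/\sqrt m)$. The Bayesian regret is thus $\Omega(L\sqrt m)=\Omega(\sqrt{LT})$.

**Part (a), many episodes.** Suppose $m>c_0L^2$. Define
$$\Gamma(p)=\max_{1\le t\le L}(L-t+1)\,\bar G_p(0,t).$$
We have $\bar G_p(\lambda,\delta)\le\bar G_p(0,t)$ whenever $\lambda+\delta\le t$. So each visit to a PoI of rate $p$ saves at most $\Gamma(p)$ in expected cumulative AoI, and a single best-timed visit saves exactly that.

By (1) and (12), $\Gamma(p)\ge Lp$, and $\Gamma(p)\ge cpL^3$ for $p\le1/L$. For $j\le L$ and $p\le3/(2L)$, the derivative of $\ln(1-(1-p)^j)$ with respect to $\ln p$ is at least $(1-p)^{L-1}\ge c$. Thus, for $p\le1/L$ and $\epsilon\le1/2$,
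$$\Gamma((1+\epsilon)p)\ge(1+c\epsilon)\Gamma(p),\qquad\Gamma((1-\epsilon)p)\le(1-c\epsilon)\Gamma(p).\tag{17}$$

Choose $p^*$ with $\Gamma(p^*)=1$, so that $p^*\le\min\{1/L,C/L^3\}$. Take
$$\theta^\pm=(1,(1\pm\epsilon)p^*),\qquad\epsilon=cL/\sqrt m\le1/2.$$
The KL divergence is $\mathcal O(m\epsilon^2/L^2)$.

Observations at PoI 1 are constant, so whether a deterministic policy ever visits PoI 2 is not random. Each such visit adds at least one to the cumulative AoI of PoI 1, and a single visit adds exactly one. By (17), a policy that visits PoI 2 has $\Delta_-\ge c\epsilon$, and one that does not has $\Delta_+\ge c\epsilon$. The Bayesian regret is $\Omega(m\epsilon)=\Omega(\sqrt{LT})$.

**Part (b).** Let $\theta_1=0$. Give PoIs 2 and 3 the rates $(1\pm\epsilon)/L$, in either order, with $\epsilon=c/\sqrt m$. By (17), their values of $\Gamma$ differ by $\Omega(\epsilon L^2)$.

The budget allows at most $m$ visits to these two PoIs. An oracle can make one best-timed visit to the faster PoI in every episode. The regret is therefore at least
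$$c\,\epsilon L^2\big(m-\mathbb E[\text{visits to the faster PoI}]\big).$$
By the total variation bound, the last factor sums to at least $m/2$ over the two hypotheses. The Bayesian regret is $\Omega(\epsilon mL^2)=\Omega(\sqrt{L^3T})$. □

## References

[1] J. Zhou, Y. Xu, H. Xu, M. Xiao, and J. Wu, "Age-of-information-aware mobile crowdsensing for uncertain event capture."

[2] Y. H. Jung and A. Tewari, "Regret bounds for Thompson sampling in episodic restless bandit problems," in *NeurIPS*, 2019.

[3] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *INFOCOM*, 2012.

[4] Y. Shao, Q. Cao, S. C. Liew, and H. Chen, "Partially observable minimum-age scheduling: The greedy policy," arXiv:2009.13441.

[5] Z. Zhao and I. Kadota, "Optimizing age of information without knowing the age of information," in *INFOCOM*, 2025.

[6] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *COLT*, 2009.

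[7] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *ICML*, 2003.

[8] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[9] I. Osband, D. Russo, and B. Van Roy, "(More) efficient reinforcement learning via posterior sampling," in *NeurIPS*, 2013.

[10] M. G. Azar, I. Osband, and R. Munos, "Minimax regret bounds for reinforcement learning," in *ICML*, 2017.

[11] S. Jasin and S. Kumar, "A re-solving heuristic with bounded revenue loss for network revenue management with customer choice," *Mathematics of Operations Research*, vol. 37, no. 2, 2012.

[12] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[13] E. U. Atay, I. Kadota, and E. Modiano, "Aging bandits: Regret analysis and order-optimal learning algorithm for wireless networks with stochastic arrivals," arXiv:2012.08682.

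[14] M. A. Abd-Elmagid, M. Shi, E. Ekici, and N. B. Shroff, "Online learning for optimizing AoI-energy tradeoff under unknown channel statistics," in *MobiHoc*, 2025.

[15] X. Wang, J. Zhang, X. Cheng, and Y. Zhao, "Regret for age-of-information scheduling under non-stationary channels," arXiv:2611.39560.

[16] U. Upadhyay, R. Busa-Fekete, W. Kotłowski, D. Pál, and B. Szörényi, "Learning to crawl," arXiv:1905.12781.

[17] B. Jiang, B. Jiang, J. Li, T. Lin, X. Wang, and C. Zhou, "Online restless bandits with unobserved states," in *ICML*, 2023.

[18] D. Tang, D. Ye, R. Jain, A. Nayyar, and P. Nuzzo, "Posterior sampling-based online learning for episodic POMDPs," arXiv:2310.10107.

[19] T. Goo and K. Hong, "Minimax-optimality of posterior sampling for reinforcement learning," arXiv:2609.33246.

[20] L. Chen, R. Jain, and H. Luo, "Learning infinite-horizon average-reward Markov decision processes with constraints," arXiv:2202.00150.

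[21] K. Yu, S. Bae, and D. Lee, "Learning infinite-horizon average-reward CMDPs via state augmentation," arXiv:2609.39093.
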